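# Rewriting Ontology-Mediated Property Graph Queries, One Chase Step at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Löhnert, Augsten, Okulmus and Ortiz rewrite connected join-on-free conjunctions of nested two-way regular path queries under *DL-Lite*$_{PG}$ ontologies, so that certain answers over consistent data can be computed without the ontology. Their correctness proof analyses runs in the anonymous trees of the canonical model by induction on nesting depth, and treats the named part separately.

We give a short, self-contained proof. A chase step creates at most one node, attached by one edge, and a saturated query gains no answers on the old nodes from such a step. The proof covers their algorithm ARCO, after four corrections to its printed definitions that we justify by counterexamples. It also shows that shortcuts found on a single edge suffice, so that a rewriting can be computed in exponential time without an external reasoner.

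## 1 Introduction

In *ontology-mediated query answering* (OMQA), a query is answered over everything that follows from a database and an ontology. *Query rewriting* moves the reasoning into the query, which an ordinary database system can then evaluate. For property graphs, a natural query language is that of conjunctive nested two-way regular path queries (CN2RPQs), whose navigational features are available in GQL.

Löhnert et al. [10] recently gave a rewriting algorithm, ARCO, for *DL-Lite*$_{PG}$. This is DL-Lite with tests on property values in the premises of axioms. Their main theorem says that ARCO is sound and complete over consistent data for connected *join-on-free* CN2RPQs, in which different atoms share only answer variables.

The difficulty is that a path may descend arbitrarily far among the objects that the ontology postulates. There it may launch nested tests, which in turn may climb back into the data. The proof in [10] handles these excursions by two inductions on nesting depth, with four auxiliary claims that transfer runs between canonical models. A second argument identifies the named part of the canonical model with the canonical model of a saturated TBox, and then removes its implicit facts.

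We avoid the analysis of deep excursions. Since ARCO repeats its rules until nothing changes, its output is closed under them, and it is enough to undo the *last* step of the chase. At that moment the newest node has one edge, no labels and no properties. Every visit to it is therefore a run on a graph with two nodes.

Our contributions are the following.

1. We prove the theorem of [10] from two short lemmas and the elementary properties of the chase, which we also prove. One lemma gives completeness for the named and the anonymous part together, at every nesting depth.
2. The proof uses only shortcuts found on a single edge. This gives an exponential-time rewriting that does not call the $\mathcal{ELHI}$ reasoner used in [10].
3. Taken literally, the printed definitions of ARCO give wrong answers on some very small inputs. We give four corrections, one of which lets edge data tests be read backwards. Our theorem concerns the corrected algorithm.

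Section 2 fixes the setting. Section 3 treats a single path expression, and Section 4 derives the main theorem. Section 5 matches our rules with the printed ones, and Section 6 concludes.

*Related Work.* Shortcuts that record the states in which nested automata leave the anonymous part are due to Bienvenu, Calvanese, Ortiz and Šimkus [4], as is the view of transitions as Horn rules. The proof in [10] adapts their Proposition 6.6. These two proofs are the closest to ours. The shortcuts extend the loop computation for queries without nesting [5]. A preliminary algorithm [9] was corrected in [10].

Undoing a chase step by step is the classical argument for conjunctive queries in DL-Lite [7], and [10] uses it for the named part. We extend it to the steps that create nodes. Adding transitions over a fixed set of states follows the saturation method for alternating pushdown systems [6], and shortcut rules play a similar role in Datalog rewriting [3]. Other recent work rewrites atomic queries under richer Horn logics [1, 8], or answers path queries without nesting under existential rules [2]. Our proofs do not rely on any of these results.

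## 2 Ontology-Mediated Queries over Property Graphs

**Data model.** A *property graph* (PG) has nodes labelled with sets of concept names, and edges $r(u,v)$ labelled with role names. Nodes and edges may carry values for property keys. An *ABox* is a finite PG whose nodes are individuals. A *homomorphism* is a map on nodes that preserves labels, edges and property values.

We use two kinds of *tests*.

- An *edge test* is a role name, an edge data test, or the converse of either. A role name $r$ holds at $(u,v)$ if $r(u,v)$ is an edge. A data test $k\odot d$ holds at $(u,v)$ if some edge from $u$ to $v$ has a value $d'$ for the key $k$ with $d'\odot d$. The converse $e^-$ holds at $(u,v)$ if $e$ holds at $(v,u)$, and $e^{--}=e$. A *role* is a role name or its converse.
- A *node test* is a concept name, a data test on the properties of a node, or $\exists F$. Here $F$ is a role or a nonempty finite set of possibly converse edge data tests, and $\exists F$ holds at $u$ if all of $F$ holds at some pair $(u,v)$.

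A *node condition* is a finite set of node tests, and $\top$ is the empty one. It holds exactly at the pairs $(u,u)$ such that $u$ passes all its tests. We then also say that it holds at $u$. An *edge condition* is a finite set of edge tests, read conjunctively. It is nonempty, since it is read along an edge. We identify a test with its singleton and take converses elementwise. Homomorphisms preserve all conditions.

**Ontology language.** A *DL-Lite*$_{PG}$ TBox $\mathcal T$ is a finite set of positive axioms
$$B\sqsubseteq A,\qquad B\sqsubseteq\exists r,\qquad F\sqsubseteq r$$
and negative axioms $B\sqsubseteq\neg B'$ and $F\sqsubseteq\neg r$. Here $A$ is a concept name, $r$ is a role, and $F$ is as above. Each of $B,B'$ is $\top$, a concept name, a test $\exists F$, or a set of node data tests. As in [10], axioms never assert property values.

Every positive axiom thus has the form $X\sqsubseteq y$, and says that the test $y$ holds wherever the condition $X$ does. Without changing the models of $\mathcal T$, we assume:
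$$\text{if } F\sqsubseteq r \text{ is in }\mathcal T,\text{ then so are } F^-\sqsubseteq r^-,\quad \exists F\sqsubseteq\exists r,\quad \exists F^-\sqsubseteq\exists r^-. \tag{1}$$

A *model of* $(\mathcal T,\mathcal A)$ is a PG that satisfies $\mathcal T$ and contains the nodes, labels, edges and property values of $\mathcal A$. If one exists, $\mathcal A$ is *consistent* with $\mathcal T$.

**Query language.** A *nested two-way regular path expression* (N2RPE) is an NFA whose letters are edge conditions, concept tests, node data tests, and tests $\langle\beta\rangle$ for N2RPEs $\beta$ of smaller nesting depth. The test $\langle\beta\rangle$ asks that some path from the current node match $\beta$.

It is convenient to let one transition perform several tests. Let $\alpha_0=\alpha,\alpha_1,\dots,\alpha_m$ be the automata occurring in $\alpha$, with disjoint state sets. Say that $\alpha_j$ is *below* $\alpha_i$ if it is nested in $\alpha_i$, at any depth. The states and this order stay fixed during rewriting.

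**Definition 1 (Transitions).** A set $\Gamma$ of states *fits* a state $s$ of $\alpha_i$ if

- it contains at most one state of $\alpha_i$, and exactly one when $i=0$, and
- its other states belong to automata below $\alpha_i$.

A *transition* is a triple $(s,X,\Gamma)$ where $X$ is a condition and $\Gamma$ fits $s$. If $X$ is an edge condition, $\Gamma$ must consist of one state of the automaton of $s$.

We write an ordinary transition $(s,X,t)$ as $(s,X,\{t\})$. A transition $(s,\langle\beta\rangle,t)$ becomes the transitions $(s,\top,\{t,p\})$ for the initial states $p$ of $\beta$. Each final state $f$ of a nested automaton receives the transition $(f,\top,\emptyset)$.

**Definition 2 (Runs).** A *run* on a PG $\mathcal I$ is a finite tree whose vertices are labelled with pairs $(u,s)$ of a node and a state. Such a vertex is *at* $u$. Either it is an *open leaf*, or it *uses* a transition $(s,X,\Gamma)$ of $\alpha$ at a pair $(u,v)$ where $X$ holds, and has one child $(v,p)$ for each $p\in\Gamma$.

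The run goes *from* the label of its root *to* any set that contains the labels of all its open leaves. We put $(a,b)\in\alpha^{\mathcal I}$ if there is a run from $(a,s_0)$ to $\{b\}\times F_0$, where $s_0$ is an initial state of $\alpha_0$ and $F_0$ is its set of final states.

For ordinary N2RPEs, this is the run semantics of [10]. Homomorphisms map runs to runs.

Any finite set of transitions can be written back as an ordinary N2RPE. Give each nested automaton a new state, which becomes its only final state. Replace $(s,X,\Gamma)$ by a fresh path from $s$ to the state of $\Gamma$ in the same automaton, or to the new final state if there is none. The path first reads $X$, taking node tests one at a time and using $\langle F\rangle$ for $\exists F$ and $\langle\varepsilon\rangle$ for $\top$. For each remaining $p\in\Gamma$, it then reads $\langle\alpha_{j|p}\rangle$, where $\alpha_{j|p}$ is the automaton of $p$ started in $p$. Since $\Gamma$ fits $s$, the nesting is well founded. Traversing the path makes exactly the checks of the transition, so the answers are unchanged.

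**Observation 3.** *The set of states at the open leaves of a run fits the state at its root.*

*Proof.* The vertices whose states belong to the automaton of the root form a single path starting at the root. All other states belong to automata below it. Only the last vertex of the path can be a leaf. If the automaton is $\alpha_0$, that vertex is open, since every transition from $\alpha_0$ continues in $\alpha_0$. ∎

A *CN2RPQ* $q(\vec x)$ is a conjunction of atoms $\alpha(x,y)$, with the variables outside $\vec x$ existentially quantified. As in [10], queries are connected. A query is *join-on-free* if $\vec x$ is nonempty and contains every variable that occurs in two different atoms. A tuple of individuals of $\mathcal A$ is a *certain answer* over $(\mathcal T,\mathcal A)$ if it is an answer in every model of $(\mathcal T,\mathcal A)$.

## 3 Rewriting N2RPQs

Fix a TBox $\mathcal T$ and an N2RPE $\alpha$.

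A *chase step* picks a positive axiom $X\sqsubseteq y$ and a place where $X$ holds but $y$ does not, and makes $y$ true there. It adds one label, or one edge, or, for $y=\exists r$, a fresh unlabelled $r$-successor. New nodes and edges have no properties.

The *chase* of a finite PG $\mathcal I_0$ is the union of a sequence $\mathcal I_0,\mathcal I_1,\dots$ of steps in which every violation of a positive axiom is eventually repaired. A condition that holds in the union holds from some stage onwards, so the union satisfies all positive axioms.

**Lemma 4.** *Let $\mathcal J$ be the chase of $\mathcal I_0$.*

1. *Every homomorphism from $\mathcal I_0$ to a model $\mathcal M$ of $\mathcal T$ extends to $\mathcal J$.*
2. *If $\mathcal I_0$ is an ABox consistent with $\mathcal T$, then $\mathcal J$ is a model of $(\mathcal T,\mathcal I_0)$.*

*Proof.* When a step applies $X\sqsubseteq y$, the condition $X$ holds at the image of that place in $\mathcal M$, and hence so does $y$. This supplies the required label, edge or successor, and proves (1). For (2), part (1) maps $\mathcal J$ into a model of $\mathcal T$. A violation of a negative axiom in $\mathcal J$ would carry over to that model. ∎

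### 3.1 Skipping Rules

Let $B$ range over $\top$, the concept names of $\mathcal T$ and $\alpha$, and the left-hand sides of concept inclusions in $\mathcal T$. The *canonical model* $\mathcal J_B$ is built as follows. Take a node $o$, labelled $B$ if $B$ is a concept name. Make $y$ true at $o$, as in a chase step, for every positive axiom $B\sqsubseteq y$. Then take the chase. By Lemma 4(1),
$$\text{if } \mathcal M\models\mathcal T \text{ and } B \text{ holds at } u \text{ in }\mathcal M,\text{ then some homomorphism } \mathcal J_B\to\mathcal M \text{ sends } o \text{ to } u. \tag{2}$$

In our notation, the two skipping functions of ARCO are the following rules.

> **(Core)** If $X\sqsubseteq y$ is a positive axiom of $\mathcal T$ and the transition $(s,Y,\Gamma)$ is present with $y\in Y$, add $(s,(Y\setminus\{y\})\cup X,\Gamma)$.
>
> **(Anon)** If $\Gamma$ fits $s$, $s\notin\Gamma$, and there is a run on $\mathcal J_B$ from $(o,s)$ to $\{o\}\times\Gamma$, add $(s,B,\Gamma)$.

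The run in (Anon) may use transitions added earlier. Completeness will need only a special case. Let $\mathcal E_r$ consist of a node $o$ and an $r$-successor $o'\ne o$, with one edge and no labels or properties.

> **(Anon₁)** If $B\sqsubseteq\exists r$ is in $\mathcal T$, $\Gamma$ fits $s$, $s\notin\Gamma$, and there is a run on $\mathcal E_r$ from $(o,s)$ to $\{o\}\times\Gamma$, add $(s,B,\Gamma)$.

This is a case of (Anon), because $\mathcal E_r$ maps into $\mathcal J_B$ with $o$ fixed.

**Definition 5 (Saturation).** A *saturation* of $\alpha$ is a result of finitely many applications of (Core) and (Anon) that is closed under (Core) and (Anon₁).

The rules create no states and use only tests from $\mathcal T$ and $\alpha$. Hence only finitely many transitions can be added, and saturations exist.

**Example 6.** Let $\mathcal T=\{A\sqsubseteq\exists r,\ \exists r^-\sqsubseteq A\}$ and
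$$\alpha=r\cdot r\cdot\langle r^-\cdot r^-\cdot C?\rangle\cdot r^-\cdot r^-.$$
Number the outer states $s_0,\dots,s_5$ and the inner states $p_0,\dots,p_3$. A run on $\mathcal E_r$ from $(o,s_1)$ moves to $o'$, branches, and returns to $o$ in states $s_4$ and $p_1$. So (Anon₁) adds $(s_1,A,\{s_4,p_1\})$.

Next, (Core) adds $(s_1,\exists r^-,\{s_4,p_1\})$, which can be used at $o'$. With it, (Anon₁) adds $(s_0,A,\{s_5,p_2\})$, that is, the alternative $A?\cdot\langle C?\rangle$. We have found an excursion of depth two while looking at only one edge.

**Lemma 7.** *If $\alpha'$ is a saturation of $\alpha$ and $\mathcal M\models\mathcal T$, then $\alpha'^{\mathcal M}=\alpha^{\mathcal M}$.*

*Proof.* Adding transitions loses no answers. For the converse, consider one rule application and a run on $\mathcal M$. We remove the uses of the new transition, always treating a lowest one.

For (Core), $Y$ holds in $\mathcal M$ wherever $(Y\setminus\{y\})\cup X$ does. The vertex can therefore use the old transition.

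For (Anon), suppose that a vertex uses $(s,B,\Gamma)$ at $u$. By (2), the run that justified the rule maps to a run on $\mathcal M$ from $(u,s)$ to $\{u\}\times\Gamma$, which uses only old transitions. Put this run in place of the vertex. At each of its open leaves $(u,p)$, attach a copy of the subtree of the former child $(u,p)$. ∎

### 3.2 Skipping over One Chase Step

**Lemma 8.** *Let $\alpha'$ be closed under (Core) and (Anon₁), and let $\mathcal I'$ arise from $\mathcal I$ by one chase step. If $a,b$ are nodes of $\mathcal I$ and $(a,b)\in\alpha'^{\mathcal I'}$, then $(a,b)\in\alpha'^{\mathcal I}$.*

*Proof.* Take a run on $\mathcal I'$ that witnesses $(a,b)$. We turn it into a run on $\mathcal I$.

*Removing the new node.* Suppose that the step applied $B\sqsubseteq\exists r$ at $v$ and created $w$, and that the run has a vertex at $w$. Neither the root nor any open leaf is at $w$, and $v$ is the only neighbour of $w$. So some vertex $z$ with a label $(v,s)$ has a child at $w$. This is its only child, since $z$ uses an edge condition.

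Follow the run down from $z$. Cut each branch at its first return to $v$, if there is one, and declare the returning vertex an open leaf. Let $\Gamma$ be the set of states at these leaves. By Observation 3, $\Gamma$ fits $s$.

This piece uses transitions only at $(v,w)$, $(w,w)$ and $(w,v)$. The only tests that hold at these pairs are $r$, $\exists r^-$ and $r^-$, respectively. After renaming $v,w$ to $o,o'$, the piece is therefore a run on $\mathcal E_r$ from $(o,s)$ to $\{o\}\times\Gamma$.

If $s\in\Gamma$, replace the subtree of $z$ by the subtree of a returning vertex $(v,s)$. Otherwise $(s,B,\Gamma)$ is a transition of $\alpha'$, by (Anon₁). Since $B$ holds at $v$, we let $z$ use this transition, and keep the subtree of one returning vertex $(v,p)$ for each $p\in\Gamma$. In both cases the number of vertices at $w$ decreases. Repeat until none is left.

*Removing the new facts.* Whatever the step was, the run now uses transitions only at pairs of nodes of $\mathcal I$. The table lists all tests that the step can have made true on these nodes. Next to each is a condition that already held at the same place in $\mathcal I$.

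| Step | New test $y$ | Condition $X$ true in $\mathcal I$ |
|---|---|---|
| $B\sqsubseteq A$ at $v$ | $A$ at $v$ | $B$ |
| $B\sqsubseteq\exists r$ at $v$ | $\exists r$ at $v$ | $B$ |
| $F\sqsubseteq r$ at $(u,v)$ | $r$ at $(u,v)$; $r^-$ at $(v,u)$ | $F$; $F^-$ |
| | $\exists r$ at $u$; $\exists r^-$ at $v$ | $\exists F$; $\exists F^-$ |

In every case $X\sqsubseteq y$ is in $\mathcal T$, using (1) for role inclusions. Suppose that a vertex uses $(s,Y,\Gamma)$ at a pair where some $y\in Y$ fails in $\mathcal I$. By (Core), it can use $(s,(Y\setminus\{y\})\cup X,\Gamma)$ instead. Its children stay the same, and fewer of its tests fail in $\mathcal I$. Repeating this gives a run on $\mathcal I$ that witnesses $(a,b)$. ∎

**Proposition 9.** *Let $\alpha'$ be a saturation of $\alpha$, let $\mathcal A$ be an ABox consistent with $\mathcal T$, and let $a,b$ be individuals of $\mathcal A$. Then $(a,b)\in\alpha^{\mathcal M}$ for every model $\mathcal M$ of $(\mathcal T,\mathcal A)$ if and only if $(a,b)\in\alpha'^{\mathcal A}$.*

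*Proof.* ($\Leftarrow$) Every model $\mathcal M$ contains $\mathcal A$, so $\alpha'^{\mathcal A}\subseteq\alpha'^{\mathcal M}=\alpha^{\mathcal M}$ by Lemma 7.

($\Rightarrow$) The chase $\mathcal J$ of $\mathcal A$ is a model by Lemma 4, so $(a,b)\in\alpha^{\mathcal J}\subseteq\alpha'^{\mathcal J}$. Runs are finite, so $(a,b)\in\alpha'^{\mathcal I_n}$ at some stage $n$. Applying Lemma 8 $n$ times gives $(a,b)\in\alpha'^{\mathcal A}$. ∎

## 4 Rewriting join-on-free CN2RPQs

The passage to conjunctions is that of [10]. Obtain $\bar\alpha$ from an ordinary N2RPE $\alpha$ by changing only its outermost automaton: reverse the transitions, exchange initial and final states, and replace edge conditions by their converses. Then $\bar\alpha$ defines the converse relation of $\alpha$.

Let $q(\vec x)$ be join-on-free. Every atom contains an answer variable, since otherwise it would be disconnected from the atoms that do. A non-answer variable $y$ thus occurs exactly once, in an atom $\alpha(x,y)$ or $\alpha(y,x)$ with $x$ in $\vec x$. Replace this atom by $\langle\alpha\rangle(x,x)$ or $\langle\bar\alpha\rangle(x,x)$, respectively. This only moves the quantifier $\exists y$ into its atom. The resulting query $q^\exists$ is therefore equivalent to $q$ on every PG, and all its variables are answer variables.

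**Algorithm (ARCO, with the corrections of Section 5).** Compute $q^\exists$. In each atom, apply (Anon) and (Core) until no new transition appears.

**Theorem 10.** *Let $\mathcal T$ be a DL-Lite$_{PG}$ TBox and $q(\vec x)$ a connected join-on-free CN2RPQ. Let $q'$ be the output of the algorithm above or, more generally, any query obtained from $q^\exists$ by replacing each N2RPE by a saturation. For every ABox $\mathcal A$ consistent with $\mathcal T$, the certain answers to $q$ over $(\mathcal T,\mathcal A)$ are exactly the answers to $q'$ in $\mathcal A$.*

*Proof.* A tuple $\vec a$ of individuals fixes the values of all variables of $q^\exists$. It is therefore a certain answer if and only if each instantiated atom of $q^\exists$ holds in every model. By Proposition 9, this happens if and only if each instantiated atom of $q'$ holds in $\mathcal A$. ∎

Consistency is also the standing assumption of [10, Sections 3 and 4]. The theorem does not depend on how the premise of (Anon) is decided. In [10] this is done by a reasoner, which we can now leave out.

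**Corollary 11.** *For $\mathcal T$ and $q$ as in Theorem 10, of total size $n$, a query $q'$ as in that theorem can be computed in time $2^{O(n)}$ using only (Core) and (Anon₁). Here each nested automaton is stored once.*

*Proof.* There are $O(n)$ states and tests, and hence $2^{O(n)}$ possible transitions. To check the premise of (Anon₁), mark the pairs in $\{o\}\times\Gamma$. Then repeatedly mark every pair that can use a transition on $\mathcal E_r$ with all children marked. The required run exists if and only if $(o,s)$ becomes marked. There are $O(n)$ pairs, so a round of all rule instances takes time $2^{O(n)}$. Every round but the last adds a transition. ∎

## 5 Comparison with the Printed Algorithm

*Representation.* A tuple $(C,s,t,\Gamma)$ of the relation $\mathsf{SkipRel}$ in [10] is our transition $(s,C,\Gamma\cup\{t\})$. If $t$ is the marker $\mathsf f$, it is $(s,C,\Gamma)$. The function $\mathsf{skipAnon}$ inserts this transition as a fresh path, as in Section 2. We postpone that expansion until the end. A repeated shortcut is then recognised as such, which makes the loop terminate.

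Rules (R1)–(R5) of $\mathsf{skipCore}$ become cases of (Core). In [10], the test $\exists r$ is a fresh two-state automaton, and rewriting inside it turns it into a disjunction of tests. We keep $\exists r$ as a test and put the disjuncts on parallel transitions. This is (Core) for axioms with $\exists r$ on the right. Chaining applications of (Core) also accounts for the TBox closure $(\star)$ of [10].

*Corrections.* Our rules incorporate the following four changes. In the examples, $t$ is an edge data test.

1. **Rule (R2) must keep the other tests of an edge condition.** As printed, it replaces the whole condition. With $t\sqsubseteq r$, the query $\{r,r'\}(x,y)$ then accepts any edge that passes $t$, even if no $r'$-edge is entailed.

2. **Shortcuts must be added to nested automata, and the marker $\mathsf f$ must be confined to them.** The printed definition adds all shortcuts to the outermost automaton. Take $\mathcal T=\{A\sqsubseteq\exists r\}$. The query $r(x,y)$ then returns $(a,a)$ over $\{A(a)\}$, which is not a certain answer. The query $\langle r'\cdot r\rangle(x,x)$ misses the certain answer $a$ over $\{r'(a,b),A(b)\}$.

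3. **The first component of a shortcut must range over all left-hand sides of concept inclusions.** As printed, it is a concept name or $\top$. For $\mathcal T=\{\exists r\sqsubseteq\exists r'\}$, the corresponding canonical models have no edges. So $(r'\cdot r'^-)(x,y)$ misses the certain answer $(a,a)$ over $\{r(a,b)\}$.

4. **Edge data tests need converses.** In [10] these tests are directed, but inverting an automaton leaves them unchanged. Over one edge from $a$ to $b$ that passes $t$, the query $q(y)=\{t\}(x,y)$ then returns $a$, although only $b$ is an answer. One may instead read edge data tests as undirected. Then $t^-=t$, and our proofs are unchanged.

## 6 Conclusion

The correctness of the corrected ARCO, for join-on-free queries over consistent data, rests on two facts. Its rules preserve answers on models of the ontology, and a query closed under them gains no answers on existing nodes from a chase step. The second fact needs only runs on a single edge. We have not implemented the procedure of Corollary 11, and it remains to be seen whether dropping the reasoner also speeds up rewriting in practice.
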